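# Spherical Harmonics Control Variates Attain the Oracle Rate up to the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spherical Harmonics Control Variates (SHCV) method estimates the Sliced-Wasserstein distance by regressing $n$ one-dimensional transport costs on $s$ spherical harmonics. Its error analysis requires $s=o(\sqrt n)$, although the method is used with $s$ comparable to $n$. We prove that in every dimension $d\ge3$ it works for $s\le\gamma n$, for any $\gamma<1$, and hence almost until it ceases to be defined. For every even square-integrable integrand, the unmodified estimate is unbiased, and its mean squared distance to the oracle control variate estimate is at most $C(s/n)$ times the oracle variance. The factor $s/n$ is optimal. Plain least squares on independent uniform nodes is also near-best in expectation in this range, without logarithmic oversampling or truncation. Asymptotic normality extends to $s=o(n)$, and for the quadratic cost in $\mathbb R^3$ the guaranteed rate of SHCV improves from $n^{-3/4+o(1)}$ to $n^{-5/4}$.

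## 1. Introduction

The Sliced-Wasserstein (SW) distance averages one-dimensional transport costs over all directions in $\mathbb R^d$, so computing it is an integration problem on the sphere. Leluc et al. (2024) draw $n$ independent directions, regress the observed costs on $s$ spherical harmonics, and return the intercept. This is the SHCV estimate. An oracle knowing the best regression coefficients would have variance $\sigma^2/n$, where $\sigma$ is the $L_2$ distance from the integrand to the regression space. Increasing $s$ reduces $\sigma$ but makes the coefficients harder to fit. The basic question is therefore how many control variates $n$ samples can support.

The analysis of Leluc et al. rests on the theorem of Portier and Segers (2019), which requires $s^2=o(n)$. Their experiments succeed far outside that regime, for example with $(s,n)=(152,250)$ in dimension three and $(209,500)$ in dimension five. The usual theory of random least squares does not explain this. When $s$ is proportional to $n$, the sample leaves empty caps many wavelengths wide, so the smallest eigenvalue of the empirical Gram matrix tends to zero. Good conditioning would not by itself be enough either. The integration error must be smaller than the approximation error by a factor $\sqrt n$, even though the same nodes are used for fitting and for integrating.

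We show that, for $d\ge3$, SHCV has the oracle rate for every ratio $s/n$ bounded away from one.

**Related methods.** The non-asymptotic least-squares bound of Leluc et al. (2021) assumes $n\gtrsim s\log s$ and sub-Gaussian residuals. The same logarithmic oversampling appears in the theory of Cohen et al. (2013) and Cohen and Migliorati (2017), whose expectation bounds concern truncated or conditioned fits. It also appears in the cubature formulas of Migliorati and Nobile (2022), who obtain the gain $\sqrt n$ from a second, independent sample. Budgets linear in $s$ are known for specially constructed dependent nodes (Cohen and Dolbeault, 2022; Dereziński et al., 2022). Here the nodes stay independent and the estimate is not altered.

For Lipschitz integrands on the sphere, control neighbors give the rate $n^{-1/2-1/(d-1)}$ (Leluc et al., 2023). Recent comparisons of SW estimates (Sisouk et al., 2025; Petrovic et al., 2026) still quote the original rate $n^{-1/2-1/(2(d-1))+o(1)}$ for SHCV.

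**Contributions.**

- We prove an oracle inequality for SHCV for all $s\le\gamma n$, with the optimal dependence on $s$ and $n$.
- We show that the least-squares fit is near-best in expectation in the same range, and that the rescaled integration weights have bounded moments of every fixed order.
- We deduce faster rates for SW estimation, and valid confidence intervals under a Lindeberg condition whenever $s=o(n)$.

**Outline.** Section 2 recalls the estimate, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix, except for the short arguments in the remarks.

**Notation.** We write $\mathrm U$ for the uniform probability measure on $\mathbb S^{d-1}$ and $\mathrm I(f)=\int f\,d\mathrm U$. The Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order. The sample $X=\{\theta_1,\dots,\theta_n\}$ consists of independent draws from $\mathrm U$. We put $\langle g,h\rangle_X=n^{-1}\sum_i g(\theta_i)h(\theta_i)$ and $\|g\|_X^2=\langle g,g\rangle_X$.

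## 2. Sliced-Wasserstein Estimation with Control Variates

### 2.1 Sliced-Wasserstein Distances

For $p\ge1$ and probability measures $\mu,\nu$ on $\mathbb R^d$ with finite $p$th moments,
$$
\mathrm{SW}_p^p(\mu,\nu)=\mathrm I\big(f^{(p)}_{\mu,\nu}\big),\qquad 
f^{(p)}_{\mu,\nu}(\theta)=\min_{\pi}\int|\langle\theta,x-y\rangle|^p\,d\pi(x,y), \tag{1}
$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. This minimum is the transport cost between the projected measures, since every coupling of the projections lifts. The integrand is even.

### 2.2 Spherical Harmonics

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $2\ell$. For real $k$, let $\mathcal P_k=\bigoplus_{\ell\le k}\mathcal H_\ell$ be the space of even polynomials of degree at most $2k$ on the sphere, with $\mathcal P_k=\{0\}$ for $k<0$. Then $\mathcal P_k\mathcal P_{k'}\subset\mathcal P_{k+k'}$.

We use the following classical facts (Dai and Xu, 2013). The spaces $\mathcal H_\ell$ are irreducible and pairwise inequivalent under rotations. If $(Y_k)$ is an orthonormal basis of $\mathcal H_\ell$, the vector function $\xi_\ell=(\dim\mathcal H_\ell)^{-1/2}(Y_k)_k$ satisfies
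$$
\langle\xi_\ell(x),\xi_\ell(y)\rangle=G_\ell(\langle x,y\rangle),
$$
where $G_\ell$ is the Gegenbauer polynomial of degree $2\ell$ normalized by $G_\ell(1)=1$. In particular $|\xi_\ell|\equiv1$, and the squares of an orthonormal basis of any finite sum of spaces $\mathcal H_\ell$ add up to its dimension. Finally (Szegő, 1975, Section 7.33),
$$
|G_\ell(\cos h)|\le C_d(\ell h)^{-(d-2)/2},\qquad \ell\ge1,\quad 0<h\le\pi/2. \tag{2}
$$

### 2.3 The SHCV Estimate and Its Oracle

Fix an integer $L\ge1$. The control variates $\varphi=(\varphi_1,\dots,\varphi_s)^\top$ form an orthonormal basis of $\mathcal H_1\oplus\dots\oplus\mathcal H_L$, so $s=\binom{2L+d-1}{d-1}-1$. For an even $f\in L_2(\mathrm U)$, let $f_L$ be its orthogonal projection on $\mathcal P_L$. Put $\varepsilon=f-f_L$ and $\sigma_L^2(f)=\mathrm I(\varepsilon^2)$.

**Definition 1 (Estimate and oracle).** For $s<n$, let $\hat f$ be the almost surely unique minimizer of $\|f-g\|_X$ over $g\in\mathcal P_L$. Set
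$$
\mathrm I_n^{\rm ols}(f)=\mathrm I(\hat f)=\sum_{i=1}^n w_if(\theta_i),\qquad 
\mathrm I_n^\star(f)=\mathrm I(f)+\frac1n\sum_{i=1}^n\varepsilon(\theta_i).
$$
The SHCV estimate is $\mathrm{SHCV}^p_{n,L}(\mu,\nu)=\mathrm I_n^{\rm ols}(f^{(p)}_{\mu,\nu})$.

The weights $w_i$ depend only on the nodes. The oracle $\mathrm I_n^\star$ is the control variate estimate with optimal coefficients, and its variance is $\sigma_L^2(f)/n$.

## 3. Theoretical Analysis

### 3.1 Elementary Limitations

If $s\ge n$, the matrix with rows $\varphi(\theta_i)^\top$ almost surely has rank $n$, and the regression intercept is not identifiable. Below this threshold, fitting the coefficients has an unavoidable cost.

**Proposition 1 (Lower bound).** *Let $d\ge3$ and $s<n$. There is an even polynomial $f$ with $\sigma_L(f)=1$ and $\mathbb E|\mathrm I_n^{\rm ols}(f)-\mathrm I_n^\star(f)|^2\ge s/(2n^2)$.*

### 3.2 Oracle Inequality

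The main result matches this lower bound.

**Theorem 1 (Oracle inequality).** *Let $d\ge3$ and $\gamma\in(0,1)$. There are constants $C$ and $n_0$, depending only on $d$ and $\gamma$, such that the following holds for all $n\ge n_0$, all $L\ge1$ with $s\le\gamma n$, and all even $f\in L_2(\mathrm U)$.*

*(i) The estimate $\mathrm I_n^{\rm ols}(f)$ is unbiased, and*
$$
\mathbb E\big|\mathrm I_n^{\rm ols}(f)-\mathrm I_n^\star(f)\big|^2\le C\,\frac sn\,\frac{\sigma_L^2(f)}n .
$$
*In particular, its variance is at most $\big(1+\sqrt{Cs/n}\big)^2\sigma_L^2(f)/n$.*

*(ii) The least-squares fit satisfies*
$$
\mathbb E\,\mathrm I\big[(\hat f-f_L)^2\big]+\mathbb E\|\hat f-f_L\|_X^2\le C\,\frac sn\,\sigma_L^2(f).
$$

*(iii) The weights satisfy $\mathbb E|nw_1|^k\le e^{Ck^2}$ for $1\le k\le\log n$.*

The expectations are over all samples, including the badly conditioned ones.

The proof has three parts.

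1. A determinant argument shows that badly sampled regions are rare. This gives a sampling inequality with a random weight (Lemmas 1 and 2).
2. Polynomials with degrees close to the cutoff cannot concentrate on those regions. This forces the hat matrix of the regression to decay away from its diagonal (Lemmas 3 and 4).
3. This decay gives a self-improving inequality for the moments of the weights and residuals (Lemmas 5 and 6). The Efron–Stein inequality then bounds the integration error.

The first part borrows the dimension comparison of Landau (1967) and the logarithmic integral from the theory of entire functions. The other two are modeled on the hole-filling and sensitivity arguments of stochastic homogenization (Gloria and Otto, 2011; Gloria et al., 2020).

**Remark 1 (The circle).** The assumption $d\ge3$ cannot be dropped. For $d=2$, with probability $(1-a)^n$ no node makes an angle $|\phi|<\pi a/2$ with a given axis. On that event the Chebyshev polynomial $g=T_{2L}(\cos\phi/\cos(\pi a/2))$ is bounded by one at the nodes, so $n\sum_i w_i^2\ge\mathrm I(g)^2$. Since $g+1\ge0$ and $g(0)\ge e^{\pi as/2}/2$, we have $\mathrm I(g)+1\ge e^{\pi as/2}/(2s+2)$. Taking $a$ small shows that $\mathbb E|nw_1|^2$ grows at least exponentially when $\liminf s/n>1/\pi$.

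### 3.3 Convergence Rates and Confidence Intervals

**Corollary 1 (Convergence rate).** *Let $p\ge1$, $\vartheta=\min(p+1,3)/2$ and $M=\int|x|^p\,d(\mu+\nu)(x)<\infty$. Under the assumptions of Theorem 1,*
$$
\Big(\mathbb E\big|\mathrm{SHCV}^p_{n,L}(\mu,\nu)-\mathrm{SW}_p^p(\mu,\nu)\big|^2\Big)^{1/2}\le C_{d,p,\gamma}\,M\,n^{-1/2}L^{-\vartheta}.
$$
*For the largest allowed $L$, the right side is of order $Mn^{-1/2-\vartheta/(d-1)}$.*

For $p\ge2$, the gain in the exponent over plain Monte Carlo is three times that in Leluc et al. (2024, Theorem 2). Discrete measures are covered.

**Corollary 2 (Asymptotic normality).** *Let $d\ge3$, let $f\in L_2(\mathrm U)$ be even, and let $L=L_n$ satisfy $s=o(n)$. Assume $\sigma=\sigma_L(f)>0$ and the Lindeberg condition $\mathrm I(\varepsilon^2\mathbf 1\{|\varepsilon|>\delta\sigma\sqrt n\})=o(\sigma^2)$ for every $\delta>0$. Then*
$$
\sqrt n\,\big(\mathrm I_n^{\rm ols}(f)-\mathrm I(f)\big)\big/\|f-\hat f\|_X\ \rightsquigarrow\ \mathcal N(0,1).
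$$

For spherical harmonics, this extends the central limit theorem of Portier and Segers (2019) from $s=o(\sqrt n)$ to $s=o(n)$. By Proposition 1, the condition $s=o(n)$ is necessary for equivalence with the oracle, in mean square and uniformly in $f$.

## 4. Conclusion

In dimension at least three, $n$ independent directions support $\gamma n$ spherical harmonics for every $\gamma<1$. No regularization, sample splitting or special design is needed. The constants in Theorem 1 are not explicit, so it does not certify particular sample sizes. Their dependence on $d$ and $1-\gamma$, and the limit law when $s/n$ has a positive limit, remain open.

## Appendix A. Mathematical Proofs

In A.1–A.7, positive constants $c,C$ depend only on $d$ and $\gamma$, and $n$ is sufficiently large. In these sections $p$ denotes a moment order, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

### A.1 Scales and Localized Polynomials

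Put $q=d-1\ge2$. Fix $\eta\in(0,1/10)$ with $\gamma(1+5\eta)^q\le1-3\eta$. Let $N$ be the largest integer with $\dim\mathcal P_N-1\le\gamma n$, so that $L\le N\asymp n^{1/q}$. Call a sample size $n'$ *admissible* if $(1-\eta)n\le n'\le2n$. For such $n'$,
$$
\dim\mathcal P_{(1+4\eta)N}\le(1-2\eta)n'. \tag{3}
$$

Identify $x$ with $-x$ and use the distance $\rho(x,y)=N\arccos|\langle x,y\rangle|$. Its closed balls satisfy $\mathrm U(B(x,r))\asymp r^q/n$ for $0<r\le\pi N/2$. Let $\mathcal Z$ be a maximal $1$-separated set. Then $\sum_{z\in\mathcal Z}(1+\rho(y,z))^{-2q}\le C$ for every $y$.

For $m>0$, put $k=\lfloor m/q\rfloor+1$ and define
$$
\psi_{x,m}(y)=\Big(\frac{\sin k\phi}{k\sin\phi}\Big)^{2q},\qquad \phi=\rho(x,y)/N .
$$
This polynomial belongs to $\mathcal P_m$, takes values in $[0,1]$, and equals one at $x$. For $m=N/R$,
$$
\psi_{x,m}(y)\le C(1+\rho(x,y)/R)^{-2q},\qquad \mathrm I(\psi_{x,m})\le CR^q/n. \tag{4}
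$$
Fix $C_0\ge1$ such that, for $m=N/R\ge1$, we have $\psi_{x,m}\le1/e$ outside $B(x,C_0R)$ and $\psi_{x,m}\ge e^{-1/2}$ on $B(x,R/C_0)$.

### A.2 Peaks Missed by the Sample

For $z\in\mathcal Z$ and an integer $t\ge1$, let $\mathcal B(z,t)$ be the event that some $g\in\mathcal P_{(1+2\eta)N}$ satisfies
$$
\max|g|=\max_{B(z,1)}|g|=1,\qquad \sum_{\theta_i\in B(z,t)}g(\theta_i)^2\le e^{-t}. \tag{5}
$$
These events decrease with $t$.

**Lemma 1.** *For a sample of admissible size $n'$, $\ \mathbb P(\mathcal B(z,t))\le C\exp\{-ct\min(t,N)^{q-1}\}$.*

*Proof.* On $\mathcal B(z,t)$, take $g$ as in (5) and $x\in B(z,1)$ with $|g(x)|=1$. Replace $g$ by $g\psi_{x,\eta N}$. Then (5) still holds, $g\in\mathcal P:=\mathcal P_{(1+3\eta)N}$, and $\mathrm I(g^2)\le C/n$.

*Step 1: a determinant.* Let $\mathbf y$ be the column vector formed by an orthonormal basis of $\mathcal P$, so $|\mathbf y|^2=\dim\mathcal P\le n'$. For a deterministic function $0\le a\le e^t\mathbf 1_{B(z,t)}$, put
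$$
M_j=\mathrm{Id}+\frac1{n'}\sum_{i\le j}(a\,\mathbf y\mathbf y^\top)(\theta_i),\qquad 
h_j=\log\Big(1+\frac a{n'}\,\mathbf y^\top M_{j-1}^{-1}\mathbf y\Big).
$$
The function $h_j$ is determined by $\theta_1,\dots,\theta_{j-1}$. Moreover,
$$
0\le h_j\le\log(1+a),\qquad \log\det M_{n'}=\sum_jh_j(\theta_j).
$$
On $\mathcal B(z,t)$, the coefficient vector $\mathbf g$ of $g$ satisfies $\mathbf g^\top M_j\mathbf g\le C_1/n'$ for every $j$, with a constant $C_1\ge1$. The Cauchy–Schwarz inequality therefore gives, on this event,
$$
h_j\ge\log(1+ag^2/C_1)\quad\text{everywhere, for every }j. \tag{6}
$$

*Step 2: $g$ decays slowly at some scale.* On a great circle through $x$, parametrized by the angle $u$ from $x$, we have $|g|=|Q(e^{iu})|$. Here $Q$ is a complex polynomial of degree at most $6N$, with $|Q|\le1$ on the unit disc and $|Q(1)|=1$. Bernstein's inequality gives $|Q(1-1/(12N))|\ge1/2$. Applying the Poisson inequality to $\log|Q|$ at this point yields
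$$
\int_{-\pi}^{\pi}\log\frac1{|Q(e^{iu})|}\,\frac{N\,du}{1+N^2u^2}\le C .
$$
Let $\lambda(v)$ be the mean of $\log(1/|g|)$ over $\{\rho(x,\cdot)=v\}$, and zero for $v>\pi N/2$. Averaging over great circles gives $\int_0^\infty\lambda(v)(1+v^2)^{-1}dv\le C$. Using polar coordinates and summing over $r=1,2,4,\dots$, we obtain
$$
\sum_r\frac n{r^{q+1}}\int_{B(z,C_0r)}\log\frac1{|g|}\,d\mathrm U\le C\sum_r r^{-2}\int_0^{2C_0r}\lambda(v)\,dv\le C. \tag{7}
$$

*Step 3: the range $t\le N$.* We may assume that $t$ exceeds a large constant. For a large dyadic $r\le t/C_0$, choose
$$
\chi=(e\,\psi_{z,N/r})^{\lfloor\eta r\rfloor}\in\mathcal P_{\eta N},\qquad 
a=\chi^2\mathbf 1_{\{\chi>1\}},\qquad 
J=n'\int_{\{\chi>1\}}\log\chi^2\,d\mathrm U .
$$
Then $a\le e^t\mathbf 1_{B(z,C_0r)}$ and $J\asymp r^{q+1}$. By (4), the polynomial $\Psi=1+\chi$ satisfies $n'\,\mathrm I(\log\Psi^2)\le J+Cr^q$.

Let $e_k$ denote the $k$th elementary symmetric function of the eigenvalues of a matrix. The Cauchy–Binet formula gives
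$$
\mathbb E\det M_{n'}=\sum_k\frac{n'(n'-1)\cdots(n'-k+1)}{(n')^k}\,e_k\big(\mathrm I(a\mathbf y\mathbf y^\top)\big)\le\det\mathrm I(\Psi^2\mathbf y\mathbf y^\top),
$$
because $1+a\le\Psi^2$. Choose the basis $\mathbf y=(y_k)$ so that the last matrix is diagonal, with entries $\lambda_k$. The functions $u_k=\Psi y_k/\sqrt{\lambda_k}$ are orthonormal in $\mathcal P_{(1+4\eta)N}$, so $\sum_ku_k^2\le(1-2\eta)n'$ by (3). Since $1/\lambda_k=\mathrm I(\Psi^{-2}u_k^2)$, Jensen's inequality gives $\log\lambda_k\le\mathrm I(u_k^2\log\Psi^2)$. Summing over $k$ yields $\log\mathbb E\det M_{n'}\le(1-2\eta)J+Cr^q$. By Markov's inequality,
$$
\mathbb P\Big(\sum_jh_j(\theta_j)\ge(1-\eta)J\Big)\le e^{-cr^q}. \tag{8}
$$

Next, $0\le h_j\le r$. With $u=\eta/(2r)$, we thus have $e^{-uh_j}\le1-u(1-\eta/4)h_j$. Successive conditioning gives
$$
\mathbb E\exp\Big\{u\sum_j\big[(1-\eta/4)\mathrm I(h_j)-h_j(\theta_j)\big]\Big\}\le1 .
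$$
Together with (8), this implies
$$
\mathbb P\Big(\sum_j\mathrm I(h_j)\ge(1-\eta/2)J\Big)\le e^{-cr^q}+e^{-u\eta J/4}\le2e^{-c'r^q}. \tag{9}
$$

Take $C_2$ large, and then $t$ large. By (7), on $\mathcal B(z,t)$ some dyadic $r\in[t/C_2,t/C_0]$ satisfies
$$
n'\int_{\{\chi>1\}}\log(C_1/g^2)\,d\mathrm U\le\eta J/2 .
$$
By (6), the event in (9) then occurs for this $r$. A union bound over these boundedly many scales gives $\mathbb P(\mathcal B(z,t))\le Ce^{-ct^q}$.

*Step 4: the range $t\ge C_3N$, with $C_3$ large.* Take $a\equiv e^t$. The arithmetic–geometric mean inequality and (3) give $\log\det M_{n'}\le(1-2\eta)n'(t+1)$. Hence at least $\eta n'/2$ indices $j$ satisfy $\theta_j\in E_j:=\{h_j\le(1-\eta)t\}$.

A polynomial $Q$ of degree at most $k$ with maximum modulus one on the unit circle satisfies $|\{u\in[-\pi,\pi]:|Q(e^{iu})|\le\delta\}|\le C\delta^{1/k}$ (the Remez inequality; see Nazarov, 1993). Apply this on the great circles through $x$. By (6), on $\mathcal B(z,t)$ we get $\mathrm U(E_j)\le Ce^{-ct/N}$ for every $j$.

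Given the earlier nodes, the event $\{\theta_j\in E_j,\ \mathrm U(E_j)\le Ce^{-ct/N}\}$ has probability at most $Ce^{-ct/N}$. Consequently,
$$
\mathbb P(\mathcal B(z,t))\le2^{n'}\big(Ce^{-ct/N}\big)^{\eta n'/2}\le e^{-c'tN^{q-1}} .
$$
The range $N<t<C_3N$ follows from the case $t=N$ by monotonicity. ∎

### A.3 A Weighted Sampling Inequality

Let $\tau_z$ be the first $t\ge1$ for which $\mathcal B(z,t)$ fails. Adding nodes cannot increase $\tau_z$, and $\min(\tau_z,t)$ depends only on the nodes in $B(z,t)$. Define
$$
\omega(y)=\sum_{z\in\mathcal Z}\frac{e^{2\tau_z}}{(1+\rho(y,z))^{2q}},\qquad 
V_X(y)=\sup_{g\in\mathcal P_L\setminus\{0\}}\frac{g(y)^2}{\sum_{x\in X}g(x)^2}.
$$

**Lemma 2.** *For a sample $X$ of admissible size, almost surely,*
$$
\mathrm I(g^2/\omega)\le\frac Cn\sum_{x\in X}g(x)^2\qquad\text{for all }g\in\mathcal P_{(1+\eta)N}. \tag{10}
$$
*For every $y$, every $z\in\mathcal Z$ and $1\le p\le\sqrt N$,*
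$$
\|e^{2\tau_z}\|_p+\|\omega(y)\|_p\le e^{Cp},\qquad \|V_X(y)\|_p\le e^{Cp}s/n. \tag{11}
$$

*Proof.* Fix $y$ and put $\psi=\psi_{y,\eta N}$. The maximum of $|g\psi|$ is attained in some $B(z,1)$. Since $\mathcal B(z,\tau_z)$ fails,
$$
g(y)^2\le e^{\tau_z}\sum_{x\in X\cap B(z,\tau_z)}\psi(x)^2g(x)^2 .
$$
On this ball, $\psi\le C(1+\tau_z)^{2q}(1+\rho(y,z))^{-2q}$. Hence $g(y)^2\le C\omega(y)\sum_{x\in X}\psi_{y,\eta N}(x)g(x)^2$. Dividing by $\omega(y)$ and integrating in $y$ proves (10).

Because $q\ge2$, Lemma 1 gives
$$
\mathbb Ee^{2p\tau_z}\le C\sum_{t\ge0}e^{2p(t+1)-ct\min(t,N)}\le e^{Cp^2}.
$$
The bound on $\omega$ follows from Minkowski's inequality.

Finally, let $K_y\in\mathcal P_L$ represent evaluation at $y$, so that $\mathrm I(K_y^2)=s+1$. For $g\in\mathcal P_L$ we have $g(y)^2\le\mathrm I(\omega K_y^2)\,\mathrm I(g^2/\omega)$. Thus $V_X(y)\le(C/n)\,\mathrm I(\omega K_y^2)$, and Minkowski's inequality applies again. ∎

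### A.4 Polynomials Near the Cutoff

For $1\le m\le N$, let $\mathcal A_m$ be the sum of the spaces $\mathcal H_\ell$ with $L-2m<\ell\le L+2m$. There are at most $5m$ of them, and $\dim\mathcal A_m\le CmN^{q-1}$.

Every spherical harmonic $Y$ satisfies $\int_{\rm cap}Y^2\,d\mathrm U\le Ch\,\mathrm I(Y^2)$ on every cap of angular radius $h$, uniformly in the degree. For $h$ at least one wavelength this is Sogge (2016, inequality (4.1)). For smaller $h$ it follows from $Y^2\le\dim\mathcal H_\ell\cdot\mathrm I(Y^2)$. Summing over dyadic caps and then applying Cauchy–Schwarz over the degrees gives
$$
\mathrm I(\psi_{x,m'}^2v^2)\le C\,\frac m{m'}\,\mathrm I(v^2),\qquad v\in\mathcal A_m. \tag{12}
$$
The next lemma shows that this bound survives both the weight $\omega$ and the passage to the sample.

**Lemma 3.** *Let $1\le R\le N$, $m=N/R$, $m'\ge m$ and $\psi=\psi_{\theta_1,m'}$. With probability at least $1-Ce^{-c\log^2R}$,*
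$$
\mathrm I(\omega\psi^2v^2)+\|\psi v\|_X^2\le C\big(m/m'+R^{-1/8}\big)\mathrm I(v^2)\qquad\text{for all }v\in\mathcal A_m .
$$

*Proof.* We may assume that $R$ is large. Condition on $\theta_1=x$. Since $v^2\le C(n/R)\mathrm I(v^2)$, this node contributes at most $(C/R)\mathrm I(v^2)$ to $\|\psi v\|_X^2$. Deleting it can only increase $\omega$, so we work with the other $n-1$ nodes.

Identify quadratic forms on $\mathcal A_m$ with symmetric matrices in an orthonormal basis, and put
$$
A(v)=\mathrm I(\psi^2v^2),\qquad A_z(v)=\mathrm I\big((1+\rho(\cdot,z))^{-2q}\psi^2v^2\big),\qquad A'_\theta(v)=\frac{(\psi v)(\theta)^2}{n}.
$$
Then $A\preceq\mathrm{Id}$, $\sum_zA_z\preceq CA$, and $n\,\mathbb EA'_\theta=A$ for $\theta\sim\mathrm U$. By (4) and $\dim\mathcal A_m\le Cn/R$,
$$
\operatorname{Tr}A\le CR^{q-1},\qquad \operatorname{Tr}A'_\theta\le\frac CR,\qquad \operatorname{Tr}A_z\le\frac CR\Big(1+\frac{\rho(x,z)}R\Big)^{-2q}.
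$$

Let $t=\lfloor(\log R)/20\rfloor$. By Lemma 1 and a union bound, outside an event of probability $Ce^{-c\log^2R}$ we have $\tau_z\le t$ whenever $\rho(x,z)\le R^2$, and $e^{2\tau_z}\le\rho(x,z)^{1/10}$ for all other $z$. These other $z$ contribute at most $CR^{-4/5}$ to the trace of $\sum_ze^{2\tau_z}A_z$. It therefore suffices to bound
$$
S=\sum_ze^{2\min(\tau_z,t)}A_z+\sum_{i\ge2}A'_{\theta_i}.
$$
By (11) and (12), $\mathbb ES\preceq CA\preceq C(m/m')\mathrm{Id}$.

Deleting $\theta_i$ changes $S$ by a matrix $D_i$ with $-\Gamma(\theta_i)\preceq D_i\preceq\Gamma(\theta_i)$, where
$$
\Gamma(\theta)=A'_\theta+e^{2t}\sum_{z\in B(\theta,t)}A_z .
$$
Since $e^{2t}\le R^{1/10}$, we have $\Gamma\preceq R^{-4/5}\mathrm{Id}$ and $n\,\mathbb E\Gamma\preceq R^{1/5}A$.

Write $\mathbb E_i$ for expectation given $\theta_1,\dots,\theta_i$. The martingale increments of $S$ are $\Delta_i=\mathbb E_iD_i-\mathbb E_{i-1}D_i$. If $-\Gamma\preceq D\preceq\Gamma$, then $D=\Gamma^{1/2}K\Gamma^{1/2}$ for a symmetric contraction $K$, and so $D^2\preceq\|\Gamma\|_{\rm op}\Gamma$. It follows that
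$$
\|\Delta_i\|_{\rm op}\le2R^{-4/5},\qquad \mathbb E_{i-1}\Delta_i^2\preceq R^{-3/5}A/n .
$$
For $u=R^{1/4}$, these bounds give $\log\mathbb E_{i-1}e^{u\Delta_i}\preceq A/n$.

Lieb's concavity theorem gives $\mathbb E\operatorname{Tr}e^{K+Z}\le\operatorname{Tr}\exp(K+\log\mathbb Ee^Z)$ for symmetric matrices, with $K$ fixed and $Z$ random (Tropp, 2012). Applying it to each increment in turn yields $\mathbb E\operatorname{Tr}e^{Z}\le\operatorname{Tr}e^A$ for $Z=u(S-\mathbb ES)$. As in Minsker (2017), subtract the dimension:
$$
\mathbb E\operatorname{Tr}(e^Z-Z-\mathrm{Id})\le\operatorname{Tr}(e^A-\mathrm{Id})\le CR^{q-1}.
$$
By Markov's inequality, $S-\mathbb ES\preceq R^{-1/8}\mathrm{Id}$ except with probability $CR^{q-1}\exp(-R^{1/8})$. ∎

### A.5 Decay of the Hat Matrix

Identify a function with its vector of values at the nodes. The hat matrix $H$ is the orthogonal projection of $\mathbb R^n$ on $\mathcal P_L$, so $\sum_jH_{ij}^2=H_{ii}\le1$. Put
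$$
F_R=\sum_{j:\ \rho(\theta_1,\theta_j)>R}H_{1j}^2 .
$$

**Lemma 4.** *There is $\alpha=\alpha(d,\gamma)>0$ such that $\|F_R\|_p\le e^{Cp}R^{-\alpha}$ for $1\le R\le N$ and $p\ge1$.*

*Proof.* Since $F_R\le1$, we may assume that $R$ is large. For $1\le m\le\eta N$, define
$$
\mathcal S_m=\{g\in\mathcal P_{L+m}:\ \langle g,h\rangle_X=0\ \text{ for all }h\in\mathcal P_{L-m}\},\qquad 
T(m)=\sup_{g\in\mathcal S_m\setminus\{0\}}\frac{g(\theta_1)^2}{\sum_ig(\theta_i)^2}\le1 .
$$
Multiplication by an element of $\mathcal P_{m'}$ maps $\mathcal S_m$ into $\mathcal S_{m+m'}$.

*Step 1: reduction to $T$.* Let $m=N/R$, and view $\psi_0=\psi_{\theta_1,m}$ as a diagonal matrix. The commutator $H\psi_0-\psi_0H$ has norm at most two. It vanishes on $\mathcal P_{L-m}$ and on the orthogonal complement of $\mathcal P_{L+m}$ in $\mathbb R^n$. It maps the first coordinate vector $\mathbf e_1$ to $(1-\psi_0)H\mathbf e_1$.

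The projection of $\mathbf e_1$ on $\mathcal S_m$ has squared norm $T(m)$. Therefore $|(1-\psi_0)H\mathbf e_1|^2\le4T(m)$, and
$$
F_{C_0R}\le16\,T(N/R). \tag{13}
$$

*Step 2: a contraction between scales.* Let $K$ be a large constant, let $R$ be large compared with $K$, and put $\psi_1=\psi_{\theta_1,Km}$. Assume the conclusion of Lemma 3 for $m'=m$ and for $m'=Km$.

Take $g\in\mathcal S_m$ with $\|g\|_X=1$, and let $v$ be the $L_2(\mathrm U)$ projection of $\psi_0g$ on $\mathcal A_m$. By (10) and Lemma 3,
$$
\mathrm I(v^2)=\mathrm I(g\psi_0v)\le\mathrm I(g^2/\omega)^{1/2}\,\mathrm I(\omega\psi_0^2v^2)^{1/2}\le C\,\mathrm I(v^2)^{1/2},
$$
so $\mathrm I(v^2)\le C$. Since $\psi_0g\in\mathcal S_{2m}$ and $\psi_0g-v\in\mathcal P_{L-2m}$,
$$
\begin{aligned}
\|\psi_0g\|_X^2=\langle\psi_0g,v\rangle_X&=\langle\psi_0g,\psi_1v\rangle_X+\langle(1-\psi_1)g,\psi_0v\rangle_X\\
&\le C(K^{-1}+R^{-1/8})^{1/2}+C\|(1-\psi_1)g\|_X ,
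\end{aligned}
$$
where $C$ does not depend on $K$.

Put $\beta=1-\|\psi_0\psi_1g\|_X^2$. The left side is at least $1-\beta$. The last norm is at most $\sqrt\beta$, because $(1-\psi_1)^2\le1-\psi_0^2\psi_1^2$. For large $K$ and $R$ we obtain $1-\beta\le\frac12+C\sqrt\beta$, and hence $\beta\ge c$.

The polynomial $\psi_0\psi_1g$ lies in $\mathcal S_{(K+2)m}$ and agrees with $g$ at $\theta_1$. Thus
$$
T(m)\le(1-c)\,T((K+2)m).
$$

*Step 3: iteration.* Apply Step 2 at all $m_j=(K+2)^jN/R$ with $N/m_j\ge\sqrt R$. There are at least $c\log R$ such scales. So $T(N/R)\le R^{-\alpha}$ except with probability $Ce^{-c\log^2R}$. By (13),
$$
\|F_R\|_p\le CR^{-\alpha}+Ce^{-c(\log R)^2/p}.
$$
The lemma follows because $c(\log R)^2/p\ge\alpha\log R-Cp$. ∎

### A.6 Moments of Weights and Residuals

Weights and residuals can be treated together. Let $\xi=\xi_\ell$, where either $\ell=0$ or $\ell>L$. All constants below are uniform in $\ell$. For a sample $X$ of admissible size, let $\zeta_X$ be the unique vector function such that the components of $\xi-\zeta_X$ lie in $\mathcal P_L$ and
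$$
\sum_{x\in X}\zeta_X(x)g(x)=n\,\mathrm I(\xi g)\qquad\text{for all }g\in\mathcal P_L. \tag{14}
$$
The factor $n$ stays fixed when the size of $X$ changes. If $\ell>L$, the right side vanishes and $\zeta_X$ is the least-squares residual of $\xi$. If $\ell=0$, with $\xi\equiv1$, and $X$ has size $n$, then $\zeta_X(\theta_i)=nw_i$.

**Changing nodes.** For two samples $X,X'$, the components of $u=\zeta_X-\zeta_{X'}$ lie in $\mathcal P_L$. By (14),
$$
\sum_Xu\,g=\sum_{X'\setminus X}\zeta_{X'}\,g-\sum_{X\setminus X'}\zeta_{X'}\,g,\qquad g\in\mathcal P_L. \tag{15}
$$
Write $X^j=X\setminus\{\theta_j\}$, $\zeta_j=\zeta_X(\theta_j)$ and $\tilde\zeta_j=\zeta_{X^j}(\theta_j)$. Taking $X'=X^j$ in (15) and using the Sherman–Morrison formula gives
$$
\zeta_X(\theta_i)-\zeta_{X^j}(\theta_i)=-H_{ij}\tilde\zeta_j,\qquad 
\tilde\zeta_j=\big(1+V_{X^j}(\theta_j)\big)\zeta_j,\qquad H_{jj}\le V_{X^j}(\theta_j). \tag{16}
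$$

**A priori bounds.** For every admissible size, $\sum_X|\zeta_X|^2\le Cn(1+\mathrm I(\omega))$. For $\ell>L$ this holds because $|\xi|=1$ and taking residuals does not increase the empirical norm. For $\ell=0$ it follows from (10), since
$$
\sum_X\zeta_X^2=n\,\mathrm I(\zeta_X)\le n\,\mathrm I(\omega)^{1/2}\,\mathrm I(\zeta_X^2/\omega)^{1/2}.
$$
By exchangeability and (11),
$$
\|\zeta_1\|_2\le C,\qquad \|\zeta_1\|_p\le e^{Cp}\sqrt n\quad(1\le p\le\sqrt N). \tag{17}
$$
For a rotation $O$ we have $|\zeta_{OX}(Oy)|=|\zeta_X(y)|$. Thus $|\zeta_X(y)|$ has the law of $|\tilde\zeta_1|$ in a sample with one more node. By (11), (16) and (17), for admissible sizes smaller than $2n$,
$$
\mathbb E|\zeta_X(y)|\le C\qquad\text{for every }y. \tag{18}
$$

**A moment inequality.** Let $Z$ be a vector-valued function of independent variables, and let $Z^{j}$ be integrable and not depend on the $j$th variable. For $p\ge2$,
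$$
\|Z-\mathbb EZ\|_p\le2p^2\Big\|\Big(\sum_j|Z-Z^{j}|^2\Big)^{1/2}\Big\|_p. \tag{19}
$$
This is a moment form of the Efron–Stein inequality; compare Boucheron et al. (2005). To verify it, write the martingale increments of $Z$ as $(\mathbb E_j-\mathbb E_{j-1})(Z-Z^{j})$. Then apply Burkholder's inequality in Hilbert space, with constant $p-1$, followed by the dual Doob inequality $\|\sum_j\mathbb E_jY_j\|_{p/2}\le(p/2)\|\sum_jY_j\|_{p/2}$ for $Y_j\ge0$.

From now on $X$ has size $n$.

**Lemma 5.** *For $4\le p\le\log n$, $\ \Lambda_p:=1+\|\zeta_1\|_p\le e^{Cp}$.*

*Proof.* Let $1\le R\le\sqrt N$ and $B=B(\theta_1,R)$. Let $\mathcal G$ be generated by the indices and positions of the nodes in $B$. Given $\mathcal G$, the other nodes are independent and uniform outside $B$. Let $\delta\in(0,1/2]$ be a constant, to be chosen in Step 3, and put $p'=(1+\delta)p$ and $p''=(1+\delta/2)p$.

*Step 1: distant nodes.* Apply (19) conditionally on $\mathcal G$, and use (16) and Cauchy–Schwarz:
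$$
\|\zeta_1-\mathbb E[\zeta_1\mid\mathcal G]\|_p\le2p^2\Big\|F_R^{1/4}\Big(\sum_jH_{1j}^2|\tilde\zeta_j|^4\Big)^{1/4}\Big\|_p .
$$
The row and column sums of $(H_{ij}^2)$ are at most one. By Jensen's inequality and exchangeability, the second factor has $L_{p''}$ norm at most $\|\tilde\zeta_1\|_{p''}$. By (11), (16) and Hölder's inequality, this is at most $e^{Cp/\delta}\Lambda_{p'}$. Hölder's inequality and Lemma 4 now give
$$
\|\zeta_1-\mathbb E[\zeta_1\mid\mathcal G]\|_p\le e^{Cp/\delta}R^{-\alpha/4}\Lambda_{p'}. \tag{20}
$$

*Step 2: nearby nodes.* Let $k$ be the number of nodes in $B$, and let $b=\mathrm U(B)\le CR^q/n$. Binomial estimates give $\|k\|_p\le CpR^q$ and $\mathbb P(k>\eta n)\le e^{-cn}$. By (17) and Cauchy–Schwarz, the event $\{k>\eta n\}$ contributes at most one to $\|\mathbb E[\zeta_1\mid\mathcal G]\|_p$.

Suppose $k\le\eta n$. There is an integer $k'=k'(k)\le CR^q$ such that
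$$
\binom{n-k+k'}{k'}b^{k'}(1-b)^{n-k}\ge cR^{-q}.
$$
Indeed, after multiplication by $1-b$, these numbers form a negative binomial law in $k'$ with mean at most $CR^q$.

Replace the nodes in $B$ by a set $Y$ of $k'$ fresh uniform points of $B$, and call the new sample $X'$. Given $\mathcal G$, the set $X'$ is a uniform sample of admissible size $n-k+k'<2n$, conditioned on having $k'$ points in $B$. That event has probability at least $cR^{-q}$. Hence (17), (18) and rotation invariance give
$$
\mathbb E\big[|\zeta_{X'}(y)|\mid\mathcal G\big]\le CR^q\quad(y\in X\cap B),\qquad 
\mathbb E\Big[\sum_Y|\zeta_{X'}|^2\Bigm|\mathcal G\Big]\le CR^{2q}.
$$

In (15), test each component of $u$ against itself and add. Use $|u(y)|^2\le V_X(y)\sum_X|u|^2$, together with $V_X\le1$ on $X$. This yields
$$
|\zeta_1|\le2\sum_{X\cap B}|\zeta_{X'}|+\sum_YV_X^{1/2}|\zeta_{X'}| .
$$
Let $\bar V$ be the mean of $V_{X^1}$ over $B$. We have $V_X\le V_{X^1}$, and $\|\bar V\|_p\le e^{Cp}$ by (11), since $X^1$ is independent of $\theta_1$. By Cauchy–Schwarz,
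$$
\mathbb E\big[|\zeta_1|\mid\mathcal G\big]\le CkR^q+CR^q\big(k'\,\mathbb E[\bar V\mid\mathcal G]\big)^{1/2}.
$$
Therefore $\|\mathbb E[\zeta_1\mid\mathcal G]\|_p\le e^{Cp}R^{2q}$. Combining this with (20),
$$
\Lambda_p\le e^{Cp/\delta}\big(R^{2q}+R^{-\alpha/4}\Lambda_{p'}\big). \tag{21}
$$

*Step 3: closing the inequality.* By (17), $\Lambda_r\le n^{C_4}$ for $r\le2\log n$, with $C_4$ independent of $\delta$. Fix $\kappa\in(0,1/(4q)]$ so small that $n^{C_4\kappa}\le\sqrt N$ for large $n$. Choose $\delta=\min(1/2,\kappa\alpha/4)$ and $R=\Lambda_{p'}^{\kappa}$. Then (21) becomes
$$
\Lambda_p\le e^{Cp}\,\Lambda_{(1+\delta)p}^{1-\delta}.
$$
Let $\Theta$ be the supremum of $p^{-1}\log\Lambda_p$ over $4\le p\le2\log n$, which is finite. For $p\ge\log n$ this ratio is at most $C_4$. For $p\le\log n$ it is at most $C+(1-\delta^2)\Theta$. Hence $\Theta\le\max(C_4,C/\delta^2)$. ∎

**Lemma 6.** *We have $\|\zeta_1-\xi(\theta_1)\|_4+\|\tilde\zeta_1-\xi(\theta_1)\|_4\le C\sqrt{s/n}$.*

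*Proof.* Put $\lambda=s/n$. By Lemma 5, (11) and (16), $\|\tilde\zeta_1\|_{16}\le C$ and $\|H_{11}\|_8\le C\lambda$. So $\|\tilde\zeta_1-\zeta_1\|_4=\|H_{11}\tilde\zeta_1\|_4\le C\lambda$.

If $\ell=0$, then $\sum_i\zeta_i=n$, and symmetry gives $\mathbb E[\zeta_1\mid\theta_1]=1$. If $\ell>L$, consider the map $f\mapsto\mathbb E\hat f$ from $\mathcal H_\ell$ to $\mathcal P_L$, for sample size $n-1$ or $n$. It is well defined by (18) and commutes with rotations, so it vanishes by Schur's lemma. Hence $\mathbb E[\tilde\zeta_1\mid\theta_1]=\xi(\theta_1)$. In both cases, $\|\mathbb E[\zeta_1\mid\theta_1]-\xi(\theta_1)\|_4\le C\lambda$.

Now apply (19) conditionally on $\theta_1$. Cauchy–Schwarz and exchangeability give
$$
\begin{aligned}
\|\zeta_1-\mathbb E[\zeta_1\mid\theta_1]\|_4^4&\le C\,\mathbb E\sum_jH_{1j}^2\,H_{11}|\tilde\zeta_j|^4\\
&\le C\,\mathbb E\sum_jH_{1j}^2\big(\lambda^{-1}H_{11}^2+\lambda|\tilde\zeta_j|^8\big)\\
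&=C\,\mathbb E\big[\lambda^{-1}H_{11}^3+\lambda H_{11}|\tilde\zeta_1|^8\big]\le C\lambda^2 .
\end{aligned}
$$
The triangle inequality completes the proof. ∎

### A.7 Proof of Theorem 1

Part (iii) is Lemma 5 with $\ell=0$. In the same case, Lemma 6 gives $\|nw_1-1\|_4\le C\sqrt{s/n}$.

Now let $\ell>L$. Componentwise, $\mathrm I_n^{\rm ols}(\xi)=-\mathrm I(\zeta_X)$, and this has mean zero by the proof of Lemma 6. The weights integrate $\mathcal P_L$ exactly and satisfy $Hw=w$. So (16) gives
$$
-\mathrm I(\zeta_X)+\mathrm I(\zeta_{X^j})=\sum_iw_iH_{ij}\tilde\zeta_j=w_j\tilde\zeta_j .
$$
Apply (19) with $p=2$ to
$$
Z=\mathrm I_n^{\rm ols}(\xi)-\mathrm I_n^\star(\xi),\qquad Z^j=-\mathrm I(\zeta_{X^j})-\frac1n\sum_{i\ne j}\xi(\theta_i).
$$
By Lemma 6,
$$
\mathbb E|Z|^2\le\frac Cn\big\|nw_1\tilde\zeta_1-\xi(\theta_1)\big\|_2^2
\le\frac Cn\Big(\|nw_1-1\|_4\|\tilde\zeta_1\|_4+\|\tilde\zeta_1-\xi(\theta_1)\|_2\Big)^2\le\frac{Cs}{n^2}. \tag{22}
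$$

On even polynomials, the quadratic form $Q(f)=\mathbb E|\mathrm I_n^{\rm ols}(f)-\mathrm I_n^\star(f)|^2$ is finite, rotation invariant, and zero on $\mathcal P_L$. By Schur's lemma,
$$
Q(f)=\sum_{\ell>L}Q_\ell\,\mathrm I\big((\mathrm{proj}_{\mathcal H_\ell}f)^2\big).
$$
Here $Q_\ell$ is the average of $Q$ over an orthonormal basis of $\mathcal H_\ell$, which is the left side of (22). This proves the inequality in (i) for polynomials.

For general $f$, take a subsequence of its harmonic partial sums that converges almost everywhere, and apply Fatou's lemma. The map $f\mapsto\mathrm I_n^{\rm ols}(f)$ is then continuous from the even functions in $L_2(\mathrm U)$ to $L_2(\mathbb P)$. Unbiasedness therefore extends from polynomials to all such $f$.

The two quadratic forms in (ii) are diagonalized in the same way. Their coefficients on $\mathcal H_\ell$ are $\|\tilde\zeta_1-\xi(\theta_1)\|_2^2$ for sample size $n+1$, and $\|\zeta_1-\xi(\theta_1)\|_2^2$ for sample size $n$. Lemma 6 bounds both by $Cs/n$. ∎

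### A.8 Proofs of Proposition 1 and of the Corollaries

**Proof of Proposition 1.** Put $v_i=w_i-1/n$, $\bar\varphi=n^{-1}\sum_i\varphi(\theta_i)$ and $g=\bar\varphi^\top\varphi\in\mathcal P_L$. Exactness of the weights gives $\sum_iv_ig(\theta_i)=-|\bar\varphi|^2$, which has mean $-s/n$. Also $\mathbb E\sum_ig(\theta_i)^2=s(s+n-1)/n<2s$. By Cauchy–Schwarz,
$$
\mathbb E\sum_iv_i^2>\frac{s}{2n^2}.
$$
For $\ell>L$, the average of $\mathbb E|\mathrm I_n^{\rm ols}(f)-\mathrm I_n^\star(f)|^2$ over an orthonormal basis of $\mathcal H_\ell$ equals $\mathbb E|\sum_iv_i\xi_\ell(\theta_i)|^2$. By (2), the variable inside this expectation tends almost surely to $\sum_iv_i^2$ as $\ell\to\infty$. By Fatou's lemma, some basis element of sufficiently high degree has the required property. ∎

**Proof of Corollary 1.** Here $p$ is again the transport exponent, and $f=f^{(p)}_{\mu,\nu}$. Along a great circle $\theta(t)$, the function $t\mapsto|\langle\theta(t),z\rangle|^p$ is $p|z|^p$-Lipschitz. Its symmetric second differences with step $h\le1$ are at most $C|z|^ph^{\min(p,2)}$.

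Let $T_hf(\theta)$ be the mean of $f$ over the points at angle $h$ from $\theta$. Using the optimal coupling for $\theta$ as a competitor in (1) gives $T_hf-f\le CMh^{\min(p,2)}$. Since $T_hf-f$ has integral zero, $\mathrm I(|T_hf-f|)\le CMh^{\min(p,2)}$. The Lipschitz bound gives $|T_hf-f|\le CMh$. Multiplying these two estimates,
$$
\mathrm I\big((T_hf-f)^2\big)\le CM^2h^{2\vartheta}.
$$

The operator $T_h$ multiplies $\mathcal H_\ell$ by $G_\ell(\cos h)$. Take $h=C'/L$ with $C'$ large. By (2), these multipliers have modulus at most $1/2$ for all $\ell>L$. Hence $\sigma_L(f)\le CML^{-\vartheta}$ when $L\ge C'$. For smaller $L$ the same bound follows from $|f|\le CM$. Theorem 1(i) completes the proof. ∎

**Proof of Corollary 2.** The Lindeberg condition gives $\sqrt n(\mathrm I_n^\star(f)-\mathrm I(f))/\sigma\rightsquigarrow\mathcal N(0,1)$ and $\|\varepsilon\|_X/\sigma\to1$ in probability. Since $s=o(n)$, Theorem 1 gives
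$$
\sqrt n\,\big|\mathrm I_n^{\rm ols}(f)-\mathrm I_n^\star(f)\big|=o_{\mathbb P}(\sigma),\qquad 
\big|\,\|f-\hat f\|_X-\|\varepsilon\|_X\big|\le\|\hat f-f_L\|_X=o_{\mathbb P}(\sigma).
$$
The result follows from Slutsky's lemma. ∎
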